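\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\EFA}{E_{\mathrm{FA}}}
\newcommand{\EMD}{E_{\mathrm{MD}}}
\newcommand{\Dm}{D_{\mathrm{m}}}
\newcommand{\Dc}{D_{\mathrm{c}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dfn}{\stackrel{\Delta}{=}}

\title{Typical-Code Exponents for Soft Covering:\\ A Short Proof via Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merhav recently stated that the false-alarm (FA) and missed-detection (MD)
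exponents of the Neyman--Pearson test for soft covering are self-averaging
over the fixed-composition ensemble. We give a short proof, in which both
almost-sure lower bounds follow from one channel-independent first-moment
estimate. For the FA exponent, it covers all thresholds and all positive
rates. For the MD exponent, it covers every threshold and positive rate at
which the annealed exponent equals its single-letter formula, an identity that
the original proof takes as given. We verify this identity for positive
thresholds and at all continuity points of the formula, and we show by example
that where it fails, the MD statement itself can be false. The results extend
to mismatched detection when the true and assumed output marginals are
positive.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Soft covering~\cite{Wyner,HanVerdu} concerns the extent to which a channel
driven by a random codebook imitates an i.i.d.\ source.
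Merhav~\cite{Annealed} measured this by the false-alarm (FA) and
missed-detection (MD) probabilities of the likelihood ratio test between the
two output distributions, and gave single-letter formulas for the exponents of
their ensemble averages, the \emph{annealed} exponents. Related detection
problems were analyzed earlier by Weinberger and Merhav~\cite{WM}.

An ensemble average need not describe a typical code. In channel coding, the
two have different exponents at low rates~\cite{BargForney,TRC}; see
\cite{Truong} for concentration results in that setting. The main theorems
of~\cite{Source} (Theorems~1 and~2 there) state that the soft-covering test
has no such gap: both exponents converge almost surely (a.s.) to their
annealed values, that is, they are \emph{self-averaging}. The proof
in~\cite{Source}, the only one we know of, quotes the annealed formulas and
obtains upper bounds on the error probabilities from Markov's inequality. The
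work is in the lower bounds. For each kind of error, these treat sparse and
bulk types separately, using inclusion--exclusion and doubly exponential
concentration of type enumerators, uniformly over output sequences.

We replace this analysis by a single estimate. For a message and an output
sequence, give every other codeword the weight $e^{n(I-R)}$, where $I$ is its
empirical mutual information with the output and $R$ is the rate. The total
weight has polynomial expectation, so in a typical code it is polynomial for
most message--output pairs of each joint type. Such an output is shared by few
codewords, which gives the FA bound. It also receives little likelihood from
the other codewords, which gives the MD bound. The estimate is an averaged
form of the packing lemma of Csisz\'ar and K\"orner~\cite[Lemma~10.1]{CK}; our
contribution is its use here. The idea of bounding the FA probability by a
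union of shells around the codewords comes from the sparse case
of~\cite{Source}.

We obtain the FA theorem for all thresholds and positive rates. The MD theorem
needs a qualification. In~\cite{Source}, one symbol denotes both the annealed
MD exponent and its single-letter formula. We prove the theorem whenever these
two agree, and we prove that they do agree for positive thresholds and at
every continuity point of the formula. They do not always agree, and we give
counterexamples to the unrestricted MD statement under either meaning of the
symbol. No result of~\cite{Annealed} or~\cite{Source} is assumed.

Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:packing}
contains the packing estimate. The two theorems are proved in
Sections~\ref{sec:FA} and~\ref{sec:MD}. Section~\ref{sec:discussion} gives the
counterexamples, Section~\ref{sec:mismatch} treats mismatch, and
Section~\ref{sec:conclusion} concludes. The appendix proves the annealed upper
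bounds, which~\cite{Source} takes from~\cite{Annealed}.

\section{Setup, Notation and Objectives}
\label{sec:setup}

Let $W:\calX\to\calY$ be a discrete memoryless channel with finite alphabets,
input distribution $P_X$, output marginal $P_Y$ and mutual information
$I(X;Y)$. Letters of probability zero are discarded. The block length $n$ runs
over the integers for which the type class $\calT(P_X)$ is non-empty. For
$R>0$, the codebook $\calC$ consists of $M=\lfloor e^{nR}\rfloor$ independent
codewords $x^n(m)$, uniform on $\calT(P_X)$. Note that
$\frac12e^{nR}\le M\le e^{nR}$.

Under $\calH_0$, the output $y^n$ has distribution $P_Y^{\otimes n}$. Under
$\calH_1$, it is the channel response to a uniformly chosen codeword. The
likelihood ratio and the error probabilities at threshold
$\tau\in\mathbb{R}$ are
\begin{gather}
L(y^n)\dfn\frac1M\sum_{m=1}^M\frac{W^n(y^n|x^n(m))}{P_Y^{\otimes n}(y^n)},\\
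\alpha_n\dfn\sum_{y^n:\,L(y^n)\ge e^{n\tau}}P_Y^{\otimes n}(y^n),\qquad
\beta_n\dfn\frac1M\sum_{m=1}^M\ \sum_{y^n:\,L(y^n)<e^{n\tau}}W^n(y^n|x^n(m)).
\end{gather}
The symbols $\E$, $\Pr$ and ``a.s.''\ refer to the choice of $\calC$.
Logarithms are natural, $[t]_+=\max\{t,0\}$, and $a_n\doteq b_n$ means
$\frac1n\log(a_n/b_n)\to0$.

All joint distributions $Q$ on $\calX\times\calY$ below have $Q_X=P_X$. Write
$I_Q$ for the mutual information under $Q$, and let
$\Dm(Q)\dfn D(Q_Y\|P_Y)$, $\Dc(Q)\dfn D(Q_{Y|X}\|W|P_X)$ and
\begin{equation}
\imath(Q)\dfn\sum_{x,y}Q(x,y)\log\frac{W(y|x)}{P_Y(y)}=I_Q+\Dm(Q)-\Dc(Q).
\end{equation}
A codeword whose joint type with $y^n$ is $Q$ contributes $e^{n\imath(Q)}/M$
to $L(y^n)$. Let $\calQ$ be the compact convex set of those $Q$ that vanish
wherever $W$ does. The four functionals are continuous on $\calQ$, and
$\imath=-\infty$ outside it. The function $\imath(Q)-I_Q$ is concave, is
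non-positive by data processing, and vanishes at $P_X\otimes W$.

In this notation, the expressions of~\cite{Annealed,Source} are
\begin{align}
\lambda(Q,R)&\dfn\imath(Q)-\min\{I_Q,R\},\\
\Delta(Q_Y,R)&\dfn\max\{\imath(Q')-I_{Q'}:\ Q'\in\calQ,\ Q'_Y=Q_Y,\
I_{Q'}\le R\}\le0,\\
\EFA(\tau,R)&\dfn\min\{\Dm(Q)+[I_Q-R]_+:\ Q\in\calQ,\ \lambda(Q,R)\ge\tau\},
\label{eq:EFA}\\
\EMD(\tau,R)&\dfn\inf\{\Dc(Q):\ Q\in\calQ,\ \imath(Q)-R<\tau,\
\Delta(Q_Y,R)<\tau\},
\label{eq:EMD}
\end{align}
where an empty maximum is $-\infty$ and an empty minimum or infimum is
$+\infty$. In those papers, the first inequality in~\eqref{eq:EMD} reads
$\lambda(Q,R)<\tau$. The feasible set is the same, since
$\lambda=\imath-R$ if $I_Q>R$, and $\imath-R\le\lambda\le\Delta$ otherwise.

We use the standard type estimates~\cite[Chapter~2]{CK}. There are at most
$\kappa\dfn(n+1)^{|\calX||\calY|}$ joint types. For $y^n\in\calT(Q_Y)$, the
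probability $p(Q)$ that a random codeword has joint type $Q$ with $y^n$
satisfies
\begin{equation}
\kappa^{-1}e^{-nI_Q}\le p(Q)\le\kappa e^{-nI_Q}.
\label{eq:p}
\end{equation}
Let $\calP(Q)$ be the set of pairs $(m,y^n)$ such that $(x^n(m),y^n)$ has
joint type $Q$, and let $N(Q|y^n)$ count those with a given $y^n$. The size of
$\calP(Q)$ does not depend on $\calC$, and uniformly in $Q$,
\begin{equation}
\sum_{\calP(Q)}P_Y^{\otimes n}(y^n)\doteq e^{n[R-I_Q-\Dm(Q)]},\qquad
\frac1M\sum_{\calP(Q)}W^n(y^n|x^n(m))\doteq e^{-n\Dc(Q)},
\label{eq:mass}
\end{equation}
the latter for $Q\in\calQ$. Within each sum, all terms are equal.

Every $Q\in\calQ$ is a limit of types $Q_n\in\calQ$ with
$\imath(Q_n)\ge\imath(Q)$. To see this, round the entries of $nQ$ down and
assign the remainder of each row $x$ to a letter $y$ maximizing
$W(y|x)/P_Y(y)$. The notation $Q_n$ always refers to this approximation.

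The upper bounds on $\alpha_n$ and $\beta_n$ are obtained as in~\cite{Source}.
By Markov's inequality and the Borel--Cantelli lemma, a.s.\ for all large $n$,
\begin{equation}
\alpha_n\le n^2\,\E\{\alpha_n\},\qquad\beta_n\le n^2\,\E\{\beta_n\}.
\label{eq:markov}
\end{equation}
The expectations are controlled by the following part
of~\cite[Theorem~1]{Annealed}, proved in the appendix.

\begin{proposition}
\label{prop:annealed}
Let $\tau\in\mathbb{R}$ and $R>0$. Then
$\limsup_n\frac1n\log\E\{\alpha_n\}\le-\EFA(\tau,R)$. Also,
\begin{equation}
\limsup_{n\to\infty}\frac1n\log\E\{\beta_n\}\le-\EMD(\tau,R),
\label{eq:annMD}
\end{equation}
provided that $\tau>0$ or that
$\EMD(\tau+2\epsilon,R-\epsilon)\to\EMD(\tau,R)$ as $\epsilon\downarrow0$.
\end{proposition}

The last condition holds at every continuity point of $\EMD$. Since
$\EMD(\tau+2\epsilon,R-\epsilon)$ is monotone in $\epsilon$, it excludes at
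most countably many points on each line $\tau+2R=\mathrm{const}$.
Our objective is to prove the matching almost-sure lower bounds, for all
$\tau$ and $R$.

\section{A Packing Lemma}
\label{sec:packing}

Denote by $\hat I(x^n;y^n)$ the mutual information of the joint type of
$(x^n,y^n)$, and define
\begin{equation}
V(m,y^n)\dfn\sum_{m'\ne m}e^{n[\hat I(x^n(m');y^n)-R]},\qquad
K\dfn n^2\kappa^3.
\end{equation}
Call $\calC$ \emph{well packed} if, for every joint type $Q$, the average of
$V$ over $\calP(Q)$ is at most $K$. In such a code, at least half of the pairs
in each $\calP(Q)$ have $V\le2K$.

\begin{lemma}
\label{lem:packing}
Almost surely, $\calC$ is well packed for all large $n$.
\end{lemma}

\begin{proof}
For fixed $(m,y^n)$, summing over the types $Q'$ compatible with $y^n$ gives
\[
\E\{V(m,y^n)\}=(M-1)e^{-nR}\sum_{Q'}p(Q')e^{nI_{Q'}}\le\kappa^2.
\]
The variable $V(m,y^n)$ is independent of $x^n(m)$, which alone determines
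whether $(m,y^n)\in\calP(Q)$. As $|\calP(Q)|$ is deterministic, the average of
$V$ over $\calP(Q)$ has expectation at most $\kappa^2$. By Markov's inequality
and the union bound over $Q$, the code fails to be well packed with
probability at most $\kappa^3/K=n^{-2}$, which is summable.
\end{proof}

Suppose that $(m,y^n)\in\calP(Q)$ and $V(m,y^n)\le v$, where $v\ge1$. Then
\begin{gather}
N(Q|y^n)\le1+ve^{n(R-I_Q)},
\label{eq:N}\\
e^{n[\imath(Q)-R]}\le L(y^n)\le
2e^{n[\imath(Q)-R]}+2v\exp\Bigl\{n\Delta\Bigl(Q_Y,R+\frac{\log v}{n}\Bigr)\Bigr\}.
\label{eq:L}
\end{gather}
Indeed, each other codeword of joint type $Q$ adds $e^{n(I_Q-R)}$ to $V$,
which gives~\eqref{eq:N}. The terms involving $\imath(Q)$ in~\eqref{eq:L}
account for codeword $m$. Any other codeword, of joint type $Q'$ say, has
$I_{Q'}\le R+\frac1n\log v$, because its term in $V$ is at most $v$. Its
contribution to $L(y^n)$ is at most $2e^{n[\imath(Q')-I_{Q'}]}$ times that
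term. Summing over these codewords gives~\eqref{eq:L}.

The lower bounds in the next two sections hold for \emph{every} sequence of
well-packed codes.

\section{The FA Exponent}
\label{sec:FA}

The following is \cite[Theorem~1]{Source}, together with the annealed formula.

\begin{theorem}
\label{thm:FA}
For all $\tau\in\mathbb{R}$ and $R>0$,
\begin{equation}
\lim_{n\to\infty}\frac1n\log\alpha_n
=\lim_{n\to\infty}\frac1n\log\E\{\alpha_n\}=-\EFA(\tau,R)\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:markov}, Proposition~\ref{prop:annealed} and
Lemma~\ref{lem:packing}, it suffices to show that well-packed codes satisfy
$\liminf_n\frac1n\log\alpha_n\ge-\EFA(\tau,R)$. We may assume that
$\EFA(\tau,R)<\infty$.

\emph{Case 1: $\tau>0$ or $R\le I(X;Y)$.}
We first find a minimizer $Q$ in~\eqref{eq:EFA} with $I_Q\ge R$. If a
minimizer has $I_Q<R$, then $\tau\le\imath(Q)-I_Q\le0$, and so $R\le I(X;Y)$.
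Move $Q$ along the segment towards $P_X\otimes W$ until $I_Q=R$. The
inequality $\imath(Q)-I_Q\ge\tau$ persists by concavity, and $\Dm$ does not
increase, by convexity.

For this minimizer, $\imath(Q_n)-R\ge\imath(Q)-R\ge\tau$. By~\eqref{eq:L},
every $y^n$ occurring in $\calP(Q_n)$ raises an alarm. It occurs there
$N(Q_n|y^n)$ times, so keeping the pairs with $V\le2K$ and
using~\eqref{eq:N} and~\eqref{eq:mass}, we obtain
\begin{equation}
\alpha_n\ge\sum_{\calP(Q_n)}\frac{P_Y^{\otimes n}(y^n)}{N(Q_n|y^n)}
\ge\frac{\frac12\sum_{\calP(Q_n)}P_Y^{\otimes n}(y^n)}{1+2Ke^{n(R-I_{Q_n})}}
\doteq e^{-n(\Dm(Q)+[I_Q-R]_+)}.
\label{eq:count}
\end{equation}

\emph{Case 2: $\tau\le0$ and $R>I(X;Y)$.}
We show that $\alpha_n$ is at least an inverse polynomial in $n$. By
monotonicity, take $\tau=0$. If all rows of $W$ are equal, then $L\equiv1$ and
$\alpha_n=1$. Otherwise, choose $b\in\calY$ such that $W(b|X)$ has variance
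$\sigma^2>0$ under $P_X$.

Let $P_1$ be the law of $(m,y^n)$ under $\calH_1$ for the given code. The
relative frequency of $b$ in $y^n$ has mean $P_Y(b)$ under both hypotheses.
Its squared deviation from $P_Y(b)$ takes values in $[0,1]$, and the two
expectations of this squared deviation differ by
\[
\frac1n\Bigl[P_Y(b)(1-P_Y(b))-\sum_xP_X(x)W(b|x)(1-W(b|x))\Bigr]
=\frac{\sigma^2}{n}.
\]
The total variation distance $P_1\{L\ge1\}-\alpha_n$ is therefore at least
$\sigma^2/n$.

Under $P_1$, the pair $(m,y^n)$ is uniform on $\calP(Q)$ given its joint type
$Q$. Thus $V$ has mean at most $K$, and $P_1\{V>n^2K\}\le n^{-2}$. Given $m$,
$n\imath(Q)$ is a sum of $n$ independent bounded terms with total mean
$nI(X;Y)$, so Hoeffding's inequality gives $P_1\{\imath(Q)>R\}\le n^{-2}$ for
large $n$. Outside these two events, \eqref{eq:L} and $\Delta\le0$ yield
$L\le\gamma\dfn2+2n^2K$. Hence
\[
\alpha_n\ge\frac1\gamma P_1\{1\le L\le\gamma\}
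\ge\frac1\gamma\Bigl(\frac{\sigma^2}{n}-\frac{2}{n^2}\Bigr).\qedhere
\]
\end{proof}

The expected logarithm, which defines the quenched exponent, has the same
limit.

\begin{corollary}
\label{cor:FA}
For all $\tau\in\mathbb{R}$ and $R>0$,
$-\frac1n\E\{\log\alpha_n\}\to\EFA(\tau,R)$.
\end{corollary}

\begin{proof}
If $\EFA(\tau,R)=\infty$, use Fatou's lemma. Otherwise, every codebook has an
output that raises an alarm: in Case~1, any output occurring in $\calP(Q_n)$,
and in Case~2, any output with $L\ge1$. Thus
$\alpha_n\ge(\min_yP_Y(y))^n$, and bounded convergence applies.
\end{proof}

\section{The MD Exponent}
\label{sec:MD}

The next theorem yields \cite[Theorem~2]{Source} from the annealed formula
assumed there. Only its upper half, \eqref{eq:annMD}, is needed.

\begin{theorem}
\label{thm:MD}
For all $\tau\in\mathbb{R}$ and $R>0$,
\begin{equation}
\liminf_{n\to\infty}\frac1n\log\beta_n\ge-\EMD(\tau,R)\quad\text{a.s.}
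\label{eq:MDlower}
\end{equation}
Whenever~\eqref{eq:annMD} holds, in particular if $\tau>0$ or if $\EMD$ is
continuous at $(\tau,R)$,
\begin{equation}
\lim_{n\to\infty}\frac1n\log\beta_n
=\lim_{n\to\infty}\frac1n\log\E\{\beta_n\}=-\EMD(\tau,R)\quad\text{a.s.}
\label{eq:MDlimit}
\end{equation}
\end{theorem}

\begin{proof}
Let the codes be well packed, and let $Q$ be feasible in~\eqref{eq:EMD}. Then
\[
\limsup_{n\to\infty}\Delta\Bigl((Q_n)_Y,R+\frac{\log(2K)}{n}\Bigr)
\le\Delta(Q_Y,R)<\tau,
\]
because $\calQ$ is compact and any limit point of the maximizers on the left
is admissible in $\Delta(Q_Y,R)$. Moreover,
$\imath(Q_n)-R\to\imath(Q)-R<\tau$. For large $n$, \eqref{eq:L} now shows that
$L(y^n)<e^{n\tau}$ for every pair in $\calP(Q_n)$ with $V\le2K$. These are at
least half of the pairs, so
\[
\beta_n\ge\frac1{2M}\sum_{\calP(Q_n)}W^n(y^n|x^n(m))\doteq e^{-n\Dc(Q)}.
\]
Optimizing over $Q$ and applying Lemma~\ref{lem:packing}
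proves~\eqref{eq:MDlower}. Together with~\eqref{eq:markov}
and~\eqref{eq:annMD}, this gives~\eqref{eq:MDlimit}.
\end{proof}

\section{Discussion on the Range of Self-Averaging}
\label{sec:discussion}

Asking only for half of the pairs avoids a gap in the MD proof
of~\cite{Source}. That proof asserts that the enumerators of sparse types
($I_{Q'}>R$) vanish for all outputs of a given type simultaneously. This
cannot happen if a sparse type with that output marginal exists, since
$\calP(Q')$ contains pairs for every message. Case~2 above fills a different
gap. The FA proof of~\cite{Source} perturbs a bulk minimizer so that
$\lambda>\tau$, which cannot be done at small cost when $\tau=0$ and
$R>I(X;Y)$.

Condition~\eqref{eq:annMD} is clearly necessary for~\eqref{eq:MDlimit}. We now
show that without it, the almost-sure exponent can differ from the formula,
and it can differ from the annealed exponent.

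\begin{proposition}
\label{prop:example}
Let $P_X$ be uniform on $\calX=\calY=\{1,\ldots,k\}\times\{0,1\}$. Let $W$
preserve the first component and flip the second with probability $1/3$. Take
$R=\log k$ and $\tau=\log\frac23+\frac18\log2$. Then $\EMD(\tau,R)=\infty$,
and:
\begin{enumerate}
\item[(i)] for $k=2$, a.s.\ $\beta_n\ge6^{-n}$ for all large $n$;
\item[(ii)] for $k=3$, a.s.\ $\beta_n=0$ for all large $n$, although
$\E\{\beta_n\}\ge e^{-O(n)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given $Q\in\calQ$, form $Q'$ by drawing $Y$ from $Q_Y$, copying its first
component to $X$, and appending an independent fair bit. Then $Q'\in\calQ$,
$I_{Q'}=R$ and $\imath(Q')-I_{Q'}=\log\frac23+\frac12\log2>\tau$. Hence
$\EMD(\tau,R)=\infty$.

Here $M=k^n$. A codeword contributes to $L(y^n)$ only if its first component
equals that of $y^n$. It then contributes $(2/3)^n2^j$, where $j$ is the
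number of agreements in the second component. The threshold is
$(2/3)^n2^{n/8}$. Let $J$ count the codewords whose first component is shared
by no other codeword. Such a codeword is missed when all its $n$ bits are
flipped, so
\[
\beta_n\ge3^{-n}J/M,\qquad
\E\{J\}/M=(1-1/T)^{M-1}=e^{-(1+o(1))M/T},
\]
where $T=n!/((n/k)!)^k$ is the number of possible first components.

For $k=2$, Stirling's formula gives $M/T=O(\sqrt n)$. Changing one codeword
changes $J$ by at most $2$, so the bounded differences
inequality~\cite{McDiarmid} gives
$\Pr\{J=0\}\le\exp\{-(\E\{J\})^2/(2M)\}$. This is summable, proving~(i).

For $k=3$, we have $M/T\sim cn$ with $c=2\pi/\sqrt{27}>1.2>\log3$, and the
bound on $\E\{\beta_n\}$ follows. Call two codewords partners if their first
components agree and their second components differ in at least $n/4$ places.
Given the first component, the second is uniform on a set of size
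$\doteq2^n$, so two codewords are partners with probability $(1-o(1))/T$. The
probability that some codeword has no partner is thus at most
$3^ne^{-(c-o(1))n}$, which is summable. If the transmitted codeword has a
partner, one of the two has $j\ge n/8$, whatever the noise, and no miss
occurs. This proves~(ii).
\end{proof}

The MD analogue of Corollary~\ref{cor:FA}, stated as
\cite[Corollary~2]{Source}, also fails in general; its proof uses Jensen's
inequality in the reverse direction. For the noiseless binary channel with
uniform input, take $R<\log2$ and $\log2-R<\tau<\log2$. Then
$\EMD(\tau,R)=0$. With positive probability all codewords coincide, in which
case $\beta_n=0$, so $\E\{\log\beta_n\}=-\infty$.

\section{Mismatched Detection}
\label{sec:mismatch}

Suppose that the detector uses the likelihood ratio $\tilde L$ of another
channel $\tilde W:\calX\to\calY$, and that its output marginal $\tilde P_Y$,
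like $P_Y$, is positive on $\calY$. The errors are still measured under
$P_Y^{\otimes n}$ and $W^n$. Define $\tilde\imath$, $\tilde\calQ$,
$\tilde\lambda$ and $\tilde\Delta$ from $\tilde W$. As in~\cite{Source}, the
mismatched exponents are given by~\eqref{eq:EFA} and~\eqref{eq:EMD} with
$\tilde\imath,\tilde\lambda,\tilde\Delta$ in the constraints and with the
costs unchanged. The FA minimum is over $\tilde\calQ$, and the MD infimum is
over $\calQ$.

\begin{theorem}
Under these assumptions, Proposition~\ref{prop:annealed} and
Theorems~\ref{thm:FA} and~\ref{thm:MD} hold for the mismatched error
probabilities and exponents.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:packing} involves no channel, and~\eqref{eq:L} holds with
tildes. The proofs of Proposition~\ref{prop:annealed} and
Theorem~\ref{thm:MD} carry over, with transmitted types in $\calQ$ and
contributing types in $\tilde\calQ$. In Theorem~\ref{thm:MD}, upper
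semicontinuity of $\tilde\imath$ is enough.

For the FA lower bound, let $Q$ be a minimizer, and round it using $\tilde W$.
If $I_Q\ge R$, then~\eqref{eq:count} applies. Otherwise,
\[
\tau\le\tilde\imath(Q)-I_Q=-D(Q_{X|Y}\|\tilde P_{X|Y}|Q_Y)\le0,
\]
where $\tilde P_{X|Y}$ is the posterior under $P_X\otimes\tilde W$.

If $\tau<0$, a small move towards $P_X\otimes\tilde W$ makes the first
inequality strict, at arbitrarily small cost. The average of $N(Q_n|y^n)$ over
the output type class is $\mu=Mp(Q_n)$, so at most a quarter of the pairs in
$\calP(Q_n)$ have $N(Q_n|y^n)<\mu/4$. All other pairs have
$\tilde L\ge\frac14p(Q_n)e^{n\tilde\imath(Q_n)}\ge e^{n\tau}$ for large $n$.
Restricting the first sum in~\eqref{eq:count} to them gives the same bound,
with $\frac14$ in place of $\frac12$.

If $\tau=0$, then $Q_{X|Y}=\tilde P_{X|Y}$ on the support of $Q_Y$. For
outputs over this support, $\tilde L$ is the matched likelihood ratio of the
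channel $Q_{Y|X}$, whose mutual information is below $R$. Case~2 gives
$Q_Y^{\otimes n}\{\tilde L\ge1\}\ge n^{-O(1)}$. For any $\epsilon>0$,
Hoeffding's inequality shows that
$P_Y^{\otimes n}(y^n)\ge e^{-n[\Dm(Q)+\epsilon]}Q_Y^{\otimes n}(y^n)$ outside
a set of exponentially small $Q_Y^{\otimes n}$-probability. The FA probability
is therefore at least $n^{-O(1)}e^{-n[\Dm(Q)+\epsilon]}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A single packing property, obtained from a first moment, forces both error
probabilities to be at least as large, on the exponential scale, as the
single-letter formulas predict. The FA exponent is therefore always
self-averaging, and the MD exponent is self-averaging wherever its annealed
formula is valid. That formula can fail only at discontinuities of $\EMD$ with
$\tau\le0$. We have shown that it sometimes does, but we have not classified
these points.

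\appendix
\section{Proof of Proposition~\ref{prop:annealed}}

The argument is the type enumeration of~\cite{Annealed}. We use the Chernoff
bounds $\Pr\{N\ge t\}\le e^{(e-1)\mu-t}$ and
$\Pr\{N\le\mu/2\}\le e^{-\mu/8}$ for a binomial variable $N$ with mean $\mu$.
Fix $\epsilon\in(0,R)$.

\emph{False alarm.}
If $L(y^n)\ge e^{n\tau}$, then some type $Q\in\calQ$ has
$N(Q|y^n)\ge t_Q\dfn e^{n[\tau+R-\imath(Q)]}/(2\kappa)$. By~\eqref{eq:p}, this
has probability at most $\Pr\{N(Q|y^n)\ge1\}\le\kappa e^{-n[I_Q-R]_+}$. If
$\lambda(Q,R)<\tau-\epsilon$, the probability is doubly exponentially small,
because then
\[
t_Q\ge\frac{e^{n(\epsilon+[R-I_Q]_+)}}{2\kappa}
\ge\frac{e^{n\epsilon}}{2\kappa^2}\max\{1,Mp(Q)\}.
\]
Summing over $Q$ and using $P_Y^{\otimes n}(\calT(Q_Y))\le e^{-n\Dm(Q)}$, we
get $\limsup_n\frac1n\log\E\{\alpha_n\}\le-\EFA(\tau-\epsilon,R)$. By
compactness of $\calQ$, $\EFA(\tau-\epsilon,R)\to\EFA(\tau,R)$ as
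$\epsilon\downarrow0$.

\emph{Missed detection.}
Condition on the transmitted codeword and the output, and let $Q\in\calQ$ be
their joint type. By~\eqref{eq:L}, a miss requires $\imath(Q)-R<\tau$. If
$\tau>0$, this already makes $Q$ feasible in~\eqref{eq:EMD}, since
$\Delta\le0$, and~\eqref{eq:annMD} follows from~\eqref{eq:mass}.

For general $\tau$, suppose that $\imath(Q)-R<\tau$ but $Q$ is infeasible for
$\EMD(\tau+2\epsilon,R-\epsilon)$. Then some $Q'\in\calQ$ has $Q'_Y=Q_Y$,
$I_{Q'}\le R-\epsilon$ and $\imath(Q')-I_{Q'}\ge\tau+2\epsilon$. A real matrix
with integer row and column sums can have each entry replaced by its floor or
ceiling without changing these sums; this follows from total unimodularity of
bipartite incidence matrices~\cite[Chapter~19]{Schrijver}. Applied to $nQ'$,
it gives a type $Q''\in\calQ$ with the same marginals, whose values of
$\imath$ and $I$ differ from those of $Q'$ by $o(1)$, uniformly.

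The number of other codewords having joint type $Q''$ with the output is
binomial, with mean $\mu=(M-1)p(Q'')\ge e^{n\epsilon/2}$ for large $n$. Except
with probability $e^{-\mu/8}$, it exceeds $\mu/2$, and then
$L\ge\frac14p(Q'')e^{n\imath(Q'')}\ge e^{n\tau}$. Such types $Q$ thus
contribute a doubly exponentially small amount to $\E\{\beta_n\}$.
Summing~\eqref{eq:mass} over the feasible types gives
\[
\limsup_{n\to\infty}\frac1n\log\E\{\beta_n\}
\le-\EMD(\tau+2\epsilon,R-\epsilon),
\]
and letting $\epsilon\downarrow0$ completes the proof. \qed

\end{document}
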